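\documentclass[11pt,reqno]{article}
\usepackage{amsfonts, amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbf E}
\newcommand{\gl}{\mathfrak{gl}}

\title{A short proof of the CLT for one-sided Plancherel representations of $U(\infty)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Borodin and Bufetov proved that in the one-sided Plancherel representations of $U(\infty)$
with parameter $\gamma L$, the fluctuations of central elements attached to overlapping unitary
subgroups converge to correlated Gaussian Free Fields as $L\to\infty$. The ranks of the subgroups
grow linearly in $L$, and their pairwise overlaps divided by $L$ are assumed to converge.
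We give a short proof of this theorem. Averaging over random projections of rank one reduces it
to the classical central limit theorem for scalar products of independent random vectors.
\end{abstract}

\section{Introduction}

A character of the infinite-dimensional unitary group produces a random signature for each
finite-dimensional unitary subgroup. Polynomial observables of this signature are the central
elements of the corresponding universal enveloping algebra. Along a chain of subgroups these
elements commute, and the signatures form a random surface. For the one-sided Plancherel
characters, Borodin and Ferrari \cite{BF} showed that the fluctuations of this surface are
given by the Gaussian Free Field (GFF). A general method for such commutative problems was later
developed by Bufetov and Gorin \cite{BG}.

When the subgroups overlap without being nested, the observables need not commute, but their
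products still have traces. Borodin and Bufetov announced in \cite{BB1}, and proved in \cite{BB2},
that if the parameter of the character, the ranks and the overlaps are scaled linearly, then these
traces converge, after centering and rescaling, to the moments of a family of correlated GFFs.
This family was first found for submatrices of Wigner matrices \cite{Bor}.

The proof in \cite{BB2} replaces the shifted power sums by another system of generators, which come
from characters of symmetric groups and can be written as explicit differential operators.
The covariance and the asymptotic normality are obtained by separate combinatorial analyses of
products of these operators, and the return to the power sums uses the weight filtration of
Ivanov and Olshanski \cite{IO}. Kuan \cite{Kuan} added a time parameter to this picture, and
Raposo \cite{Rap} recently proved an analog for the symmetric groups. These works also rely on
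the combinatorics of moments.

The purpose of this note is to prove the theorem of Borodin and Bufetov, in its full generality,
with no change of generators, no filtration and no enumeration.

We work with the exponential of the generating series of the power sums, which is essentially an
inverse characteristic polynomial. It is a linear transform of the average of the group element
$1+\tau P$, where $P$ is the projection onto a random unit vector. Group elements can be multiplied
as matrices, and the character of their product is an explicit function of the scalar products of
the vectors. These scalar products are asymptotically independent complex Gaussians. The limit is
therefore a product over pairs, which is Wick's formula in exponential form. The factor attached to
a pair is $\E\, e^{a|g|^2}=(1-a)^{-1}$ for a standard complex Gaussian $g$, and this is the source
of the logarithm in the covariance.

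Several ingredients are borrowed. Lemma \ref{lem:rank1} restates two formulas of Okounkov and
Olshanski \cite{OO}: the binomial formula in one variable and the generating series of the complete
shifted symmetric functions. Closely related identities are central in \cite{BO} and \cite{GP}.
We include a derivation from Weyl's character formula. Writing a product of inverse characteristic
polynomials as an integral over vectors is a standard device for random matrices, see e.g.\ \cite{Fyo}.
Recovering logarithms from integer powers is the replica trick, which in our setting is just
polynomial interpolation.

Sections \ref{sec:states} and \ref{sec:main} contain the definitions and the statement.
The proof consists of an exact formula (Section \ref{sec:exact}), its limit
(Section \ref{sec:limit}), and the extraction of the covariance and the moments from this limit
(Sections \ref{sec:cov} and \ref{sec:normal}).

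\section{Plancherel characters and states}\label{sec:states}

For a finite set $I\subset\mathbb N$, let $U(I)\subset U(\infty)$ be the unitary group of
$\mathbb C^I$, let $\gl(I)$ be its complexified Lie algebra, and let $Z(I)$ be the center of the
universal enveloping algebra $\mathcal U(\gl(I))$. All these algebras lie in
$\mathcal U=\mathcal U(\gl(\infty))$. We write $\widehat X$ for a matrix $X\in\gl(\infty)$ viewed as
an element of $\mathcal U$.

Irreducible representations of $U(I)$ are labeled by signatures
$\lambda=(\lambda_1\ge\dots\ge\lambda_N)\in\mathbb Z^N$, where $N=|I|$. Their characters, normalized
to be $1$ at the identity, are denoted by $\chi^\lambda$. Recording the scalar by which a central
element acts in each of these representations identifies $Z(I)$ with the algebra of symmetric
polynomials in the variables $\lambda_i-i$ (the Harish-Chandra isomorphism). In particular, $Z(I)$
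contains the \emph{shifted power sums}
\[
p_{k,I}=\sum_{i=1}^{N}\Bigl(\bigl(\lambda_i-i+\tfrac12\bigr)^k-\bigl(-i+\tfrac12\bigr)^k\Bigr),
\qquad k\ge1 .
\]

Fix $\gamma>0$, let $L$ be a large parameter, and put $t=\gamma L$. The \emph{one-sided Plancherel
character} is
\[
\chi(U)=\exp\bigl(t\tr(U-1)\bigr).
\]
Its \emph{state} $\langle\,\cdot\,\rangle$ applies an element of $\mathcal U$ to $\chi$ as a
left-invariant differential operator and evaluates the result at the identity. Since $\chi$ is an
entire function of the matrix entries, this means that
\begin{equation}\label{eq:state}
\bigl\langle e^{s_1\widehat X_1}\cdots e^{s_m\widehat X_m}\bigr\rangle
=\chi\bigl(e^{s_1X_1}\cdots e^{s_mX_m}\bigr),\qquad X_1,\dots,X_m\in\gl(\infty),
\end{equation}
as power series in $s_1,\dots,s_m$.

The coefficients in the expansion of $\chi|_{U(I)}$ in the $\chi^\lambda$ form a probability measure
on signatures. Termwise differentiation of this expansion shows that the expectation $\E f$ of
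$f\in Z(I)$ equals $\langle f\rangle$.

Elements $a_j\in\mathcal U$ that depend on $L$ converge \emph{in the sense of states} to random
variables $\xi_j$ if
\[
\lim_{L\to\infty}\langle a_{j_1}\cdots a_{j_n}\rangle=\E\,\xi_{j_1}\cdots\xi_{j_n}
\]
for every finite sequence of indices $j_1,\dots,j_n$, with repetitions allowed.

\section{The main result}\label{sec:main}

Let $\{A_i\}_{i\in\mathfrak J}$ be a family of sequences, each consisting of distinct natural numbers
and possibly depending on $L$. Let $A_{i,n}$ be the set of the first $n$ terms of $A_i$. The family is
\emph{regular} if the limit
\[
\alpha(i,y;j,y')=\lim_{L\to\infty}L^{-1}\bigl|A_{i,[Ly]}\cap A_{j,[Ly']}\bigr|
\]
exists for all $i,j\in\mathfrak J$ and $y,y'>0$. The \emph{height function} of $A_i$ is
\[
H_i(x,y)=\sqrt\pi\,\bigl|\{s\le [y]:\ \lambda_s-s+\tfrac12\ge x\}\bigr|,\qquad x\in\mathbb R,
\]
where $\lambda$ is the random signature of $U(A_{i,[y]})$. Its moments are
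\[
M_{i,y,k}=\int_{-\infty}^{\infty}x^k\bigl(H_i(Lx,Ly)-\E H_i(Lx,Ly)\bigr)\,dx .
\]
Since $\int x^k(\mathbf 1_{x\le a}-\mathbf 1_{x\le b})\,dx=(a^{k+1}-b^{k+1})/(k+1)$, we have
\begin{equation}\label{eq:Mp}
M_{i,y,k}=\frac{\sqrt\pi}{k+1}\,L^{-(k+1)}\bigl(p_{k+1,I}-\langle p_{k+1,I}\rangle\bigr),
\qquad I=A_{i,[Ly]} .
\end{equation}
Thus all the moments may be regarded as elements of $\mathcal U$.

For $z,w$ in the upper half-plane put $x(z)=\gamma(1-2\Re z)$, $y(z)=\gamma|z|^2$, and
\[
C_c(z,w)=\frac1{2\pi}\ln\left|\frac{c/\gamma-zw}{c/\gamma-z\bar w}\right| .
\]
Let $\Gamma_y$ be the upper semicircle $y(z)=y$, oriented counterclockwise. The limiting fields
$\mathfrak G_i$, $i\in\mathfrak J$, are GFFs on the upper half-plane. The covariance of
$\mathfrak G_i(z)$ and $\mathfrak G_j(w)$ is $C_c(z,w)$ with $c=\alpha(i,y(z);j,y(w))$. We only need
their moments $\mathcal M_{i,y,k}=\int_{\Gamma_y}x(z)^k\,\mathfrak G_i(z)\,dx(z)$, that is, the
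centered Gaussian family with
\[
\E\,\mathcal M_{i,y,k}\mathcal M_{j,y',k'}
=\int_{\Gamma_y}\int_{\Gamma_{y'}}x(z)^kx(w)^{k'}\,C_{\alpha(i,y;j,y')}(z,w)\,dx(w)\,dx(z).
\]
The existence of this family is checked in Section \ref{sec:cov}.

\begin{theorem}[Borodin--Bufetov]\label{th:1}
For any regular family, the moments $M_{i,y,k}$, where $i\in\mathfrak J$, $y>0$ and
$k\in\mathbb Z_{\ge0}$, converge in the sense of states to $\mathcal M_{i,y,k}$ as $L\to\infty$.
\end{theorem}

By \eqref{eq:Mp}, this follows from the next statement applied to the sets $A_{i,[Ly]}$.

\begin{theorem}[Borodin--Bufetov]\label{th:2}
Fix integers $k_1,\dots,k_m\ge1$. Suppose that finite sets $I_1,\dots,I_m\subset\mathbb N$ depend on
$L$ and satisfy
\begin{equation}\label{eq:hyp}
|I_r|/L\to\eta_r>0,\qquad |I_r\cap I_s|/L\to c_{rs}\qquad(L\to\infty).
\end{equation}
Then the elements $\Xi_r=L^{-k_r}\bigl(p_{k_r,I_r}-\langle p_{k_r,I_r}\rangle\bigr)$ converge in the
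sense of states to a centered Gaussian vector with covariance matrix
\begin{equation}\label{eq:cov}
\Sigma_{rs}=\frac{k_rk_s}{\pi}\int_{\Gamma_{\eta_r}}\int_{\Gamma_{\eta_s}}
x(z)^{k_r-1}x(w)^{k_s-1}\,C_{c_{rs}}(z,w)\,dx(w)\,dx(z).
\end{equation}
\end{theorem}

\begin{remark}
Theorem \ref{th:2} is exactly \cite[Theorem 2]{BB1}. The kernel printed before
\cite[Theorem 1]{BB1} has $\alpha(i,|z|^2;j,|w|^2)$ where we have
$\gamma^{-1}\alpha(i,\gamma|z|^2;j,\gamma|w|^2)$. The two agree if $\gamma=1$ or if the sequences do
not depend on $L$. In general, the normalization used here is the one that matches
\cite[Theorem 2]{BB1}.
\end{remark}

From now on we assume \eqref{eq:hyp} and write $N_r=|I_r|$. All generating series are formal, and
their variables commute with everything. States, expectations and limits are applied to each
coefficient separately. Products and exponentials of scalar series respect such limits, because each
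of their coefficients is a polynomial in finitely many coefficients of the arguments.

\section{Averages over projections of rank one}\label{sec:exact}

For $|I|=N$, consider the following series in $u^{-1}$ with coefficients in $Z(I)$:
\begin{equation}\label{eq:Q}
Q_I(u)=\exp\sum_{k\ge1}\frac{p_{k,I}}{k\,(Lu)^k}
=\prod_{i=1}^N\frac{\nu+i}{\nu+i-\lambda_i},\qquad \nu=Lu-\tfrac12 .
\end{equation}
Write $a^{\downarrow k}=a(a-1)\cdots(a-k+1)$, and define a linear map $T_N$ by
\[
T_N(\tau^k)=\frac{N(N+1)\cdots(N+k-1)}{\nu^{\downarrow k}},\qquad k\ge0 .
\]
The right-hand side is a series in $u^{-1}$ divisible by $u^{-k}$, so $T_N$ can be applied to any
power series in $\tau$.

\begin{lemma}\label{lem:rank1}
Let $v$ be a uniformly distributed unit vector in $\mathbb C^I$, and let $P=vv^*$. Then
\[
Q_I(u)=T_N\,\E_v\,(1+\tau)^{\widehat P},\qquad\text{where }\
(1+\tau)^{\widehat P}=e^{\ln(1+\tau)\widehat P}.
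\]
\end{lemma}

\begin{proof}
The coefficients of $\E_v(1+\tau)^{\widehat P}$ are invariant under conjugation by $U(I)$, so they lie
in $Z(I)$. Taking the normalized trace, we see that in the representation $\lambda$ this series acts
by the scalar $\varphi(\tau)=\chi^\lambda(\operatorname{diag}(1+\tau,1,\dots,1))$.

Put $\ell_i=\lambda_i+N-i$. For a function $f$ of one variable $\ell$, consider the divided difference
\[
\Delta f=\frac{\det[f(\ell_i),\ell_i^{N-2},\dots,\ell_i,1]_{i=1}^N}
{\det[\ell_i^{N-1},\ell_i^{N-2},\dots,\ell_i,1]_{i=1}^N}
=\sum_{i=1}^N\frac{f(\ell_i)}{\prod_{j\ne i}(\ell_i-\ell_j)} .
\]
It vanishes on polynomials of degree less than $N-1$. In Weyl's formula
$\det[z_j^{\ell_i}]/\prod_{i<j}(z_i-z_j)$ set $z_1=1+\tau$ and let $z_2,\dots,z_N\to1$. Up to a factor
depending only on $N$, the denominator is replaced by $\tau^{N-1}$, and the last $N-1$ columns by the
derivatives $\ell_i^{\downarrow n}$, $0\le n\le N-2$, of $z^{\ell_i}$ at $z=1$. The dimension of the
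representation is proportional to $\prod_{i<j}(\ell_i-\ell_j)$. Hence
\[
\varphi(\tau)=\frac{(N-1)!}{\tau^{N-1}}\,\Delta\bigl((1+\tau)^\ell\bigr)
=\sum_{k\ge0}\frac{\Delta\bigl(\ell^{\downarrow(N-1+k)}\bigr)}{N(N+1)\cdots(N+k-1)}\,\tau^k ,
\]
the constant being fixed by $\varphi(0)=1$. Put $a=\nu+N$, so that
$a^{\downarrow(N+k)}=a^{\downarrow N}\nu^{\downarrow k}$. Then
\[
T_N\varphi=a^{\downarrow N}\,\Delta\Bigl(\sum_{n\ge0}\frac{\ell^{\downarrow n}}{a^{\downarrow(n+1)}}\Bigr)
=a^{\downarrow N}\,\Delta\Bigl(\frac1{a-\ell}\Bigr)
=\frac{a^{\downarrow N}}{\prod_i(a-\ell_i)}=Q_I(u).
\]
The second equality holds because the $n$th term of the sum, multiplied by $a-\ell$, is
$\ell^{\downarrow n}/a^{\downarrow n}-\ell^{\downarrow(n+1)}/a^{\downarrow(n+1)}$.
The third is the partial fraction expansion.
\end{proof}

Now take independent uniform unit vectors $v_r\in\mathbb C^{I_r}$, extended by zero outside $I_r$,
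and put
\[
P_r=v_rv_r^*,\qquad G_{rs}=\sqrt L\;v_r^*v_s .
\]
Since $e^{\ln(1+\tau)P_r}=1+\tau P_r$, formula \eqref{eq:state} gives
\[
\bigl\langle(1+\tau_1)^{\widehat P_1}\cdots(1+\tau_m)^{\widehat P_m}\bigr\rangle
=\exp\Bigl(t\tr\bigl((1+\tau_1P_1)\cdots(1+\tau_mP_m)-1\bigr)\Bigr).
\]
Multiplying out the matrices, we find that the average of this expression is
$e^{t(\tau_1+\dots+\tau_m)}F_L$, where
\begin{equation}\label{eq:F}
F_L=\E_v\exp\Bigl(\gamma\sum_{n=2}^mL^{1-n/2}\sum_{r_1<\dots<r_n}
\tau_{r_1}\cdots\tau_{r_n}\,G_{r_1r_2}G_{r_2r_3}\cdots G_{r_nr_1}\Bigr).
\end{equation}
For $m=1$, Lemma \ref{lem:rank1} now gives $\langle Q_I(u)\rangle=T_N(e^{t\tau})$, a series with
constant term $1$. We normalize by it, setting
\[
W_r(u)=\frac{Q_{I_r}(u)}{\langle Q_{I_r}(u)\rangle},\qquad
S_r(f)=\frac{T_{N_r}(e^{t\tau}f)}{T_{N_r}(e^{t\tau})}.
\]
Applying Lemma \ref{lem:rank1} to each factor, we obtain the exact formula
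\begin{equation}\label{eq:exact}
\langle W_1(u_1)\cdots W_m(u_m)\rangle=S_1\cdots S_m\,F_L ,
\end{equation}
in which $S_r$ acts on the variable $\tau_r$ and produces a series in $u_r^{-1}$.

\section{Passing to the limit}\label{sec:limit}

The two ingredients of \eqref{eq:exact} converge separately.

\begin{lemma}\label{lem:F}
As $L\to\infty$,
\[
F_L\to\prod_{r<s}\Bigl(1-\frac{\gamma c_{rs}}{\eta_r\eta_s}\,\tau_r\tau_s\Bigr)^{-1}.
\]
\end{lemma}

\begin{proof}
Write $v_r=g_r/|g_r|$, where the $g_r\in\mathbb C^{I_r}$ are independent standard complex Gaussian
vectors. The vector $(g_r^*g_s)_{r<s}=\sum_i(\bar g_{r,i}\,g_{s,i})_{r<s}$ is a sum of $O(L)$
independent centered terms. Each term has one of at most $2^m$ laws, all with finite moments. Thus
the joint cumulants of order $n\ge3$ of the variables $L^{-1/2}g_r^*g_s$, $r<s$, and their conjugates
are $O(L^{1-n/2})$. Their second moments all vanish, except for
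\[
\E\,|L^{-1/2}g_r^*g_s|^2=|I_r\cap I_s|/L\to c_{rs}.
\]
So these variables converge in moments to independent centered, rotation invariant complex Gaussians
with variances $c_{rs}$.

Next, $L^{-1/2}g_r^*g_s=\rho_r\rho_sG_{rs}$ with $\rho_r=|g_r|/\sqrt L$. The $\rho_r$ are independent
of each other and of $v_1,\dots,v_m$, and
$\E\rho_r^d=L^{-d/2}\,\Gamma(N_r+d/2)/\Gamma(N_r)\to\eta_r^{d/2}>0$ for every $d\ge 0$. Dividing by
these moments, we see that $(G_{rs})_{r<s}$ converges in moments to independent complex Gaussians
$\mathcal G_{rs}$ with variances $c_{rs}/(\eta_r\eta_s)$.

Each coefficient of \eqref{eq:F} is the expectation of a fixed polynomial in $L^{-1/2}$ and the
$G_{rs}=\overline{G_{sr}}$, $r\neq s$. Hence only the terms with $n=2$ survive, and
$F_L\to\prod_{r<s}\E\exp(\gamma\tau_r\tau_s|\mathcal G_{rs}|^2)$. It remains to recall that
$\E|\mathcal G_{rs}|^{2j}=j!\,(\E|\mathcal G_{rs}|^2)^j$.
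\end{proof}

Let $\zeta_r(u)=\eta_ru^{-1}+\cdots$ be the unique power series in $u^{-1}$ such that
\begin{equation}\label{eq:zeta}
\zeta_r=u^{-1}(\eta_r+\gamma\zeta_r+\gamma\zeta_r^2).
\end{equation}

\begin{lemma}\label{lem:S}
For every $k\ge0$, $S_r(\tau^k)\to\zeta_r(u)^k$ as $L\to\infty$.
\end{lemma}

\begin{proof}
We omit the index $r$. The relation $(\nu-k)T_N(\tau^{k+1})=(N+k)T_N(\tau^k)$ says that
\[
\nu\,T_N(\tau f)=T_N\bigl(Nf+(\tau+\tau^2)f'\bigr)
\]
for $f=\tau^k$, and hence for every power series $f$. Taking $f=\tau^ke^{t\tau}$, we find that the
series $\mu_k=S(\tau^k)$ satisfy $\mu_0=1$ and
\[
\mu_{k+1}=u^{-1}\Bigl(\frac{N+k}{L}\,\mu_k+\Bigl(\gamma+\frac{k+1/2}{L}\Bigr)\mu_{k+1}
+\gamma\mu_{k+2}\Bigr),\qquad k\ge0 .
\]
By \eqref{eq:zeta}, the powers of $\zeta$ satisfy the limiting relation
$\zeta^{k+1}=u^{-1}(\eta\zeta^k+\gamma\zeta^{k+1}+\gamma\zeta^{k+2})$. The constant terms of $\mu_k$
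and $\zeta^k$ agree, and both relations express a coefficient of $u^{-j-1}$ through three
coefficients of $u^{-j}$. The claim follows by induction on $j$, for all $k$ at once.
\end{proof}

Define
\begin{equation}\label{eq:K}
K_{rs}=-\ln\Bigl(1-\frac{\gamma c_{rs}}{\eta_r\eta_s}\,\zeta_r(u_r)\zeta_s(u_s)\Bigr),
\qquad 1\le r,s\le m .
\end{equation}

\begin{proposition}\label{prop:main}
For any sets $I_1,\dots,I_m$ satisfying \eqref{eq:hyp},
\[
\lim_{L\to\infty}\langle W_1(u_1)\cdots W_m(u_m)\rangle=\exp\sum_{r<s}K_{rs}.
\]
\end{proposition}

\begin{proof}
Since $S_r(\tau_r^k)$ is divisible by $u_r^{-k}$, each coefficient of \eqref{eq:exact} involves a
finite set of monomials of $F_L$, and this set does not depend on $L$. Apply
Lemmas \ref{lem:F} and \ref{lem:S} to each of these monomials.
\end{proof}

\section{The covariance}\label{sec:cov}

We write $[u^{-k}]f$ for the coefficient of $u^{-k}$ in $f$.

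\begin{lemma}\label{lem:cov}
The matrix \eqref{eq:cov} is positive semidefinite, and
$\Sigma_{rs}=k_rk_s\,[u_r^{-k_r}u_s^{-k_s}]K_{rs}$ for $r\ne s$.
\end{lemma}

\begin{proof}
Put $R_r=\sqrt{\eta_r/\gamma}$ and $q_{rs}=c_{rs}/\sqrt{\eta_r\eta_s}\in[0,1]$. For
$z=R_re^{i\theta}$ and $w=R_se^{i\phi}$ we have
\[
\pi\,C_{c_{rs}}(z,w)=\frac12\ln\left|\frac{1-q_{rs}e^{i(\theta+\phi)}}{1-q_{rs}e^{i(\theta-\phi)}}\right|
=\sum_{n\ge1}\frac{q_{rs}^n}{n}\sin n\theta\,\sin n\phi .
\]
This series converges in $L^2([0,\pi]^2)$, also when $q_{rs}=1$. Therefore, for all $r,s$,
\begin{equation}\label{eq:fourier}
\Sigma_{rs}=\sum_{n\ge1}\frac{q_{rs}^n}{n}\,b_{r,n}b_{s,n},\qquad
b_{r,n}=\frac1\pi\int_0^\pi\sin n\theta\;d\bigl(x(R_re^{i\theta})^{k_r}\bigr).
\end{equation}
The matrix $[q_{rs}]$ is the limit of the Gram matrices of the vectors $\mathbf 1_{I_r}/\sqrt{N_r}$.
By the Schur product theorem, $[q_{rs}^n]$ is positive semidefinite, and hence so is $\Sigma$.

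The Lagrange inversion formula states that if $\zeta=u^{-1}\psi(\zeta)$ and $\psi(0)\ne0$, then
$k\,[u^{-k}]\zeta^n=n\,[\tau^{-n}](\psi(\tau)/\tau)^k$ for $k,n\ge1$. For equation \eqref{eq:zeta} we
have $\psi(\tau)/\tau=\gamma+\gamma\tau+\eta_r/\tau$, which equals $x(z)$ when $\tau=-z$ and
$|z|=R_r$. Computing the coefficient on this circle and integrating by parts, we get
\[
k_r[u^{-k_r}]\zeta_r^n=(-R_r)^n\,\frac n\pi\int_0^\pi x(R_re^{i\theta})^{k_r}\cos n\theta\,d\theta
=-(-R_r)^n\,b_{r,n}.
\]
Now expand the logarithm in \eqref{eq:K}. Since $\gamma c_{rs}R_rR_s/(\eta_r\eta_s)=q_{rs}$, the
result is \eqref{eq:fourier}.
\end{proof}

\section{Asymptotic normality}\label{sec:normal}

\begin{proof}[Proof of Theorem \ref{th:2}]
Assumption \eqref{eq:hyp} is preserved when the pairs $(k_r,I_r)$ are reordered, repeated or omitted.
It therefore suffices to show that $\langle\Xi_1\cdots\Xi_m\rangle$ tends to the corresponding
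Gaussian moment.

Let $Y_r=\ln W_r(u_r)$, a series in $u_r^{-1}$ with no constant term. By \eqref{eq:Q},
\[
Y_r^\circ:=Y_r-\langle Y_r\rangle
=\sum_{k\ge1}\frac{p_{k,I_r}-\langle p_{k,I_r}\rangle}{k\,L^k}\,u_r^{-k}.
\]
Take positive integers $n_1,\dots,n_m$. Apply Proposition \ref{prop:main} to the list consisting of
$n_1$ copies of $I_1$, followed by $n_2$ copies of $I_2$, and so on. Setting the variables of all
copies of $I_r$ equal to $u_r$, we obtain
\begin{equation}\label{eq:replica}
\bigl\langle e^{n_1Y_1}\cdots e^{n_mY_m}\bigr\rangle\to
\exp\Bigl(\sum_{r<s}n_rn_sK_{rs}+\sum_r\binom{n_r}{2}K_{rr}\Bigr).
\end{equation}
On either side, the coefficient of $u_1^{-j_1}\cdots u_m^{-j_m}$ is a polynomial in $n_1,\dots,n_m$ of
degree at most $j_r$ in $n_r$. The coefficients of such a polynomial are fixed linear combinations of
its values on the grid $\prod_r\{1,\dots,j_r+1\}$. Hence \eqref{eq:replica} also holds coefficientwise
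with $n_1,\dots,n_m$ regarded as formal variables.

The terms linear in $n_r$ give $\langle Y_r\rangle\to-K_{rr}/2$. Multiplying \eqref{eq:replica} by the
scalar series $\exp(-\sum_rn_r\langle Y_r\rangle)$, we get
\[
\bigl\langle e^{n_1Y_1^\circ}\cdots e^{n_mY_m^\circ}\bigr\rangle\to
\exp\Bigl(\frac12\sum_{r,s}n_rn_sK_{rs}\Bigr).
\]
The coefficient of $n_1\cdots n_m$ gives
\[
\langle Y_1^\circ\cdots Y_m^\circ\rangle\to\sum_{\sigma}\prod_{\{r,s\}\in\sigma}K_{rs},
\]
where $\sigma$ runs over the perfect matchings of $\{1,\dots,m\}$. Finally, take the coefficient of
$u_1^{-k_1}\cdots u_m^{-k_m}$ and multiply by $k_1\cdots k_m$. By Lemma \ref{lem:cov},
\[
\langle\Xi_1\cdots\Xi_m\rangle\to\sum_\sigma\prod_{\{r,s\}\in\sigma}\Sigma_{rs}.
\]
This is Wick's formula for the centered Gaussian vector with covariance $\Sigma$.
Theorem \ref{th:2} is proved, and with it Theorem \ref{th:1}.
\end{proof}

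\begin{remark}
Formula \eqref{eq:F} shows why the limit is commutative. The order of the factors enters only through
the terms with $n\ge3$, and each of these carries a negative power of $L$.
\end{remark}

\end{document}
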